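# Capped Rebates in Periodic Auctions: A Sharp Exponential Law for Coupled Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exchange runs $n$ identical batch auctions and then pays each market maker a rebate between $0$ and $\varepsilon$. Risk-neutral makers control the intensities of their orders and quote updates at strictly convex cost, and payoffs are bounded. We determine what such rebates can buy. Assume that the equilibrium without rebate is interior and that the makers are coupled, which for two makers means that each one's messages affect the other's value. Let $\Lambda>0$ be the first-moment Lyapunov exponent of a random matrix computed from a single auction. The exchange has only a bounded total effect on the last $\Lambda^{-1}\log(1/\varepsilon)$ auctions. On average over the others, it can approach every feasible outcome that leaves each maker its minmax payoff, through a unique Nash equilibrium. A cap $e^{-\beta n}$ therefore captures, in the limit, exactly the share $(1-\beta/\Lambda)_+$ of the gain available to sublinear budgets. Without the coupling assumption, $\Lambda$ is still the threshold exponent, and it is positive exactly when the externality graph has a cycle. Rebates that ignore the order of the auctions, such as volume tiers, have their own threshold. For two symmetric, weakly coupled makers, it is smaller at leading order by a factor of at least $\sqrt2$.

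## 1 Introduction

Periodic batch auctions were proposed in [BCS] as a remedy for the speed race in continuous markets. They produce good prices only if market makers supply the right orders at the right times, which they may not wish to do [MX24]. Mastrolia and Xu [MX25] ask how an exchange should pay competing makers to keep the clearing price near the efficient price. They characterize the optimal contract for one auction by a Hamilton–Jacobi–Bellman equation, which they solve numerically.

Their contracts, like the make-take fees of [EMRT, BPR], may be unbounded and negative. A rebate in the ordinary sense is nonnegative, limited by a budget, and settled over many auctions. This paper asks how much efficiency a given budget buys.

With one maker, a fixed improvement per auction requires a budget proportional to the number of auctions. With makers who affect one another, an exponentially small budget can be enough. We find the exponent and the whole limiting trade-off between budget and efficiency.

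### 1.1 Why competition amplifies a rebate

A small prize changes the behavior of maker 1 in the last auction. The change costs maker 1 only a second-order amount, but it has a first-order effect on maker 2, and conversely. The set of values that the exchange can promise before the last auction is thus larger than the set of payments it can make afterwards. These promises act as the prize for the previous auction, and the effect compounds.

Intensities are seen only through noisy order flow, so every incentive uses up part of the range of available promises. The net growth factor per auction turns out to be the growth factor $e^\Lambda$ of the expected norm of a product of random matrices.

### 1.2 Small incentives in contract theory and repeated games

The description of equilibria by backward stochastic differential equations (BSDEs) follows [EP, MX25]. That noise can make a finite-horizon equilibrium unique is known from [IK]. Bounded rebates for one maker with observable quotes are designed in [CDGR], and the use of agents to discipline one another appears in [CY].

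When actions are perfectly observed, small incentives at the end of a game can sustain cooperation [Ra]. With continuous actions they compound very quickly [Co, BD, KK]. Conlon's note [Co] is the closest precedent for the mechanism above. Refundable deposits are studied in [SMP]. Under imperfect monitoring, Hörner and Renault [HR] prove a finite-horizon folk theorem that combines [BK] and [FLM]. It relies on several stage equilibria, whereas our auction has only one. Bounds on incentives in terms of noise and patience are given in [SW], and a link between cycles and exponential sensitivity appears in a different model in [Wu].

We borrow promised values from [APS], enforcement on hyperplanes from [FLM], a steering argument from [Bl], and invariant norms from [Pr]. The new results are the exact exponent and the exact trade-off.

**Contributions and scope of the model.** All of the following assume an interior no-rebate equilibrium.

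- **The trade-off.** For coupled makers, Theorem 1 describes the attainable outcomes, with an error bound valid for all $n$ and $\varepsilon$. The critical cap is $e^{-\Lambda n}$ up to constant factors.
- **Arbitrary networks.** Theorem 2 shows that $\Lambda$ is the threshold exponent for any externality graph. It is positive exactly when the graph has a cycle.
- **The value of chronology.** Theorem 2 also gives the threshold for rebates that ignore the order of the auctions. Proposition 5.1 computes both thresholds for two symmetric, weakly coupled makers.
- **The onset of collusion.** For coupled makers, $e^{-\Lambda}$ is the discount factor at which collusive equilibria appear arbitrarily close to the static one (Proposition 5.2).

Our auction differs from that of [MX25] in three ways. Quotes are controlled through costly jumps on a tick grid, rather than through a Brownian drift. Investors react to the displayed book, rather than to hidden controls. Payoffs are bounded and intensities are bounded away from zero. As in [MX25], strategies are pure and depend on the public history.

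Section 2 presents the market, and Section 3 studies the makers' game. Section 4 solves the exchange's problem. Section 5 computes and interprets the exponent. Technical proofs are in the appendix.

## 2 The auction market model

### 2.1 One batch auction

There are $m$ makers, and an auction lasts a time $T$. Its public record consists of a Brownian motion $W$, which drives the efficient price $P^*$, and finitely many counting processes $N^k$, $k\in K$. The set $K$ is partitioned into $K_0,\dots,K_m$. For $i\ge1$, the set $K_i$ lists the messages of maker $i$, such as submitting an order, cancelling one, or moving a quote by one tick. The set $K_0$ lists the investors' messages.

On the canonical space $\Omega$ with its augmented filtration, let $\mathbb P^0$ make these processes independent and each $N^k$ Poisson with unit rate. Fix $I=[\lambda_-,\lambda_+]\subset(0,\infty)$. A *profile* is a predictable $I^K$-valued process $\lambda$. Its components in $K_0$ are given, and may depend on the book and on a fixed transaction fee. Maker $i$ chooses the components in $K_i$.

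Let $\mathbb P^\lambda\sim\mathbb P^0$ be the Girsanov measure under which $N^k$ has intensity $\lambda^k$ and $W$ is still Brownian. The payoff of maker $i$ and the loss of the exchange are
$$u^i(\lambda)=\mathbb E^\lambda\Big[g^i-\sum_{k\in K_i}\int_0^Tc_k(\lambda^k_t)\,dt\Big],\qquad \rho(\lambda)=\mathbb E^\lambda[\ell].$$
Throughout, $g^i$ and $\ell$ are bounded measurable functions of the record, and $c_k\in C^3(I)$ satisfies $c_k''>0$.

In the application, $g^i$ is the trading profit at the clearing price $P^{cl}_T$, and $\ell$ is $|P^{cl}_T-P^*_T|^2$ less the compensator of fee revenue. Truncating price deviations and the number of accepted orders makes both bounded.

The *outcome* of $\lambda$ is $q(\lambda)=(\rho(\lambda),u(\lambda))\in\mathbb R^{1+m}$, with coordinates numbered from $0$. Let $F$ be the closed convex hull of all outcomes. Define the minmax payoffs and the feasible, individually rational set by
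$$\underline u^i=\inf_{\lambda^{-i}}\sup_{\lambda^{i}}u^i(\lambda),\qquad Q=\{q\in F:\ q^i\ge\underline u^i\text{ for }1\le i\le m\}.$$
Here $\lambda^i$ and $\lambda^{-i}$ are the controls of maker $i$ and of its rivals.

### 2.2 A toy example

Two makers each have one message type, which submits the linear schedule $x\mapsto P^*_T-x$ pegged to the efficient price. One such schedule is in the book at the opening. Investors have net demand $\pm\sqrt s$. The clearing rule of [MX25] gives
$$\ell=\frac{s}{(1+N^1_T+N^2_T)^2},\qquad g^i=N^i_T\,\ell .$$
The cost is $c(l)=(l-\lambda_0)^2/2$, and we take $0<s/4<\min(\lambda_0-\lambda_-,\lambda_+-\lambda_0)$. The exchange wants a deep book, while each order dilutes the rival's profit.

### 2.3 Periodic auctions and rebate policy

The auction is run $n$ times on $\Omega^n$, and the book is reset at each opening. Strategies may depend on all earlier auctions. A *rebate with cap $\varepsilon$* is a measurable map $\xi:\Omega^n\to[0,\varepsilon]^m$. Maker $i$ maximizes the expected sum of its auction payoffs and $\xi^i$.

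We write $|\cdot|$ for Euclidean and operator norms. Constants $c,C>0$ never depend on $n$ or $\varepsilon$.

## 3 Rebate design: the makers' game

### 3.1 Nash equilibrium

Consider one auction followed by a payment $w=(w^i)$. Let $a_k(z)$ be the maximizer of $zl-c_k(l)$ over $l\in I$. For $z\in\mathbb R^{m\times K}$, set $\hat\lambda^k(z)=a_k(z^{ik})$ if $k\in K_i$ with $i\geq1$, and let $\hat\lambda^k$ be the given intensity if $k\in K_0$. Put
$$f^i(z)=\sum_{k\in K}z^{ik}\hat\lambda^k(z)-\sum_{k\in K_i}c_k(\hat\lambda^k(z)).$$
Writing $Z^k$ for the $k$-th column of $Z$, consider the system
$$Y_t=g+w+\int_t^Tf(Z_s)\,ds-\sum_k\int_t^TZ^k_s\,dN^k_s-\int_t^TU_s\,dW_s.\tag{3.1}$$

**Lemma 3.1.** *Let $w$ be bounded.*

*(a) System (3.1) has a unique solution with $Y$ bounded, and $Z$ is bounded in terms of $\|w\|_\infty$. The game has a unique Nash equilibrium $\lambda[w]=\hat\lambda(Z)$, whose value is $Y_0$.*

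*(b) Let $(Y',Z',U')$ be a square-integrable solution for a payment $w'\in L^2$, with $|Z'|\le R$. Then, with $C_R$ independent of $w$,*
$$|Y_t-Y'_t|^2+\mathbb E^0_t\int_t^T|Z_s-Z'_s|^2ds\le C_R\,\mathbb E^0_t|w-w'|^2 .$$

*(c) The map $\lambda\mapsto q(\lambda)$ is Lipschitz for the norm of $L^2(dt\otimes d\mathbb P^0)$.*

The proof is in Appendix A. A bar marks objects associated with $w=0$, such as $\bar\lambda$, $\bar Z$, $\bar{\mathbb E}$ and $\bar q=(\bar\rho,\bar u)$. The value of the payment $w$ to the makers is
$$\Phi(w)=u(\lambda[w])-\bar u+\mathbb E^{\lambda[w]}[w].$$
For a constant $y\in\mathbb R^m$,
$$\lambda[w+y]=\lambda[w],\qquad\Phi(w+y)=\Phi(w)+y,\qquad \Phi^i(w)\ge\underline u^i-\bar u^i+\operatorname{ess\,inf}w^i.\tag{3.2}$$

For $n$ auctions and a bounded $\xi$, define the *promises*
$$y_n=\xi,\qquad y_j(\omega_1,\dots,\omega_j)=\Phi\big(y_{j+1}(\omega_1,\dots,\omega_j,\cdot)\big).\tag{3.3}$$
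Let the makers play $\lambda[y_{j+1}(\omega_1,\dots,\omega_j,\cdot)]$ in auction $j+1$. These objects have measurable versions, because $\Phi$ and $\lambda[\cdot]$ are $L^2$-continuous on uniformly bounded sets by (b). Backward induction shows that this is a Nash equilibrium with value $n\bar u+y_0$. It is the only one, by Lemma 3.1 on $[0,nT]$. No rule for selecting equilibria is therefore needed.

### 3.2 Externalities and the amplification exponent

**Assumption (R).** The makers' intensities $\bar\lambda^k$ take values in a compact subinterval of $(\lambda_-,\lambda_+)$.

For $k\in K_i$ with $i\ge1$, let $x^k_t\in\mathbb R^m$ be $\bar Z^k_t$ with its $i$-th entry replaced by $0$. It records how a message of type $k$ changes the rivals' values. The *externality graph* has an edge $i\to j$ if, for some $k\in K_i$, the $j$-th entry of $x^k$ is not almost everywhere zero.

**Assumption (C).** We have $m\ge2$, the graph is strongly connected, and no nonzero vector is almost everywhere orthogonal to all the $x^k$.

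We then call the makers *coupled*. For $m=2$, Assumption (C) just says that both edges are present.

Set $A^k=0$ for $k\in K_0$, and define
$$A^k_t=\frac{e_i\,(x^k_t)^{\top}}{\bar\lambda^k_t\,c_k''(\bar\lambda^k_t)}\quad(k\in K_i),\qquad d\Gamma_t=\sum_kA^k_t\,\Gamma_{t-}\,(dN^k_t-\bar\lambda^k_t\,dt),\quad\Gamma_0=\mathrm{Id}.$$
The matrices $A^k$ are bounded, so $\sup_t|\Gamma_t|\le C^{1+\sum_kN^k_T}$ has all moments. Since $(A^k)^2=0$, the matrices $\Gamma_t$ are invertible. The matrix $G=\Gamma_T$ has mean $\mathrm{Id}$ under $\bar{\mathbb P}$.

With $G_j=G(\omega_j)$, the *amplification exponent* is
$$\Lambda=\lim_{n\to\infty}\frac1n\log\bar{\mathbb E}\,|G_n\cdots G_1|\ \ge0 .$$
The limit exists by submultiplicativity.

**Lemma 3.2 (Linear response).** *Under (R), for every bounded $w$,*
$$|\Phi(w)-\bar{\mathbb E}[G^\top w]|\le C\|w\|_\infty^2,\qquad|q(\lambda[w])-\bar q|\le C\|w\|_\infty .$$

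**Lemma 3.3 (Cycles and invariant norm).** *Under (R), $\Lambda>0$ if and only if the externality graph has a directed cycle. Under (R) and (C), there is a norm on $\mathbb R^m$ whose closed unit ball $B$ satisfies*
$$\{\bar{\mathbb E}[G^\top w]:\ w\in B\text{ a.s.}\}=e^\Lambda B.\tag{3.4}$$

These lemmas are proved in Appendices B and C.

**Remark 3.4 (The toy example satisfies (R) and (C)).** We have $0\le g^i\le s/4$, and playing $\lambda_0$ is free. Hence $0\le\bar Y^i\le s/4$ and $|\bar Z^{ik}|\le s/4$, which gives (R).

Moreover $\bar Y_t=V(t,N_t)$, where $V$ solves the ordinary differential system corresponding to (3.1), with $V(T,\cdot)=g$ and $|\partial_tV|\le Cs$. On $\{N_{t-}=(0,1)\}$ this gives $\bar Z^{21}_t=-5s/36+O(s(T-t))$. By symmetry both edges are present.

## 4 Exchange's problem: what a capped rebate can buy

### 4.1 The trade-off between budget and efficiency

The *total outcome* of a rebate is the vector of expected total loss and expected total payoffs in its equilibrium, excluding the rebate itself. Let $\mathcal O_n(\varepsilon)$ be the set of total outcomes of rebates with cap $\varepsilon$. Let $R_n(\varepsilon)=\sup_\xi|y_0|$ be the largest change they can make to the makers' values. Write $d_H$ for the Hausdorff distance.

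**Theorem 1.** *Assume (R) and (C), and put*
$$n_\varepsilon=\Big(n-\frac{\log_+(1/\varepsilon)}{\Lambda}\Big)_+ .$$

*(i) For every $\eta>0$ there is $C_\eta$ such that, for all $n\ge1$ and $\varepsilon>0$,*
$$d_H\Big(\mathcal O_n(\varepsilon),\ (n-n_\varepsilon)\,\bar q+n_\varepsilon Q\Big)\le\eta\,n_\varepsilon+C_\eta(1+\varepsilon).$$

*(ii) If $\varepsilon e^{\Lambda n}\le1$, then $c\,\varepsilon e^{\Lambda n}\le R_n(\varepsilon)\le C\varepsilon e^{\Lambda n}$.*

The exchange's optimal cost per auction and its benchmark are
$$\rho_n(\varepsilon)=\inf_{\xi}\frac1n\,\mathbb E\Big[\sum_{j=1}^n\ell(\omega_j)+\sum_{i=1}^m\xi^i\Big],\qquad\rho^*=\min_{q\in Q}q^0 .$$
The infimum is over rebates with cap $\varepsilon$, and the expectation is taken in equilibrium.

**Corollary 4.1.** *Assume (R) and (C). If $\varepsilon_n=o(n)$ and $n^{-1}\log_+(1/\varepsilon_n)\to\beta\in[0,\infty]$, then*
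$$\rho_n(\varepsilon_n)\longrightarrow\bar\rho-\Big(1-\frac\beta\Lambda\Big)_+(\bar\rho-\rho^*).$$
*Moreover $\rho^*<\bar\rho$, unless $\bar\lambda$ already minimizes $\rho$ over all profiles.*

In the toy example the inequality is strict, since playing $\lambda_+$ lowers the loss.

In all remaining proofs we subtract constants from $g$ and $\ell$ so that $\bar q=0$.

### 4.2 Steering the promises

Assume (R) and (C). A *move* is a bounded payment $w$ with $\Phi(w)=0$. Given the promise $y_j$, the exchange may choose a move and set $y_{j+1}=y_j+w(\omega_{j+1})$. If it pays the final promise, then (3.3) holds by (3.2), and the makers play $\lambda[w]$ in auction $j+1$.

For closed sets $S',S$, write $S'\prec S$ if there is a finite family of moves such that each $y\in S'$ satisfies $y+w\in S$ everywhere for some member $w$. Taking the first suitable member gives a measurable rule.

**Lemma 4.2 (Small promises).** *There is $C_0>0$ such that, for $0<r<1/(2C_0)$:*

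*(a) if $w\in rB$ a.s., then $\Phi(w)\in e^\Lambda(r+2C_0r^2)B$;*

*(b) $e^\Lambda(r-2C_0r^2)B\prec rB$.*

*Proof.* By Lemma 3.2, choose $C_0$ so that $\Phi(w)-\bar{\mathbb E}[G^\top w]\in C_0r^2B$ whenever $w\in rB$. Then (a) follows from (3.4).

For (b), let $r'=r-2C_0r^2$. By (3.4), finitely many balls $\bar{\mathbb E}[G^\top w_l]+C_0r^2B$ with $w_l\in r'B$ cover $e^\Lambda r'B$. If $y$ is in the $l$-th ball, then $y-\Phi(w_l)\in2C_0r^2B$. The move $w_l-\Phi(w_l)$ thus sends $y$ into $rB$. ∎

Fix $r_*>0$ with $e^\Lambda(1-2C_0r_*)\ge e^{\Lambda/2}$. Iterate either map $r\mapsto e^\Lambda(r\pm2C_0r^2)$ from some $r_0\in(0,r_*]$, and let $J$ be the first index with $r_J>r_*$. Until then the sequence grows at least geometrically, so its sum is bounded. The products of the factors $1\pm2C_0r_j$ are therefore bounded above and away from zero. This gives
$$c\,r_0e^{\Lambda j}\le r_j\le Cr_0e^{\Lambda j}\ \ (j\le J),\qquad\sum_{j\le J}r_j\le C,\qquad J=\frac{\log(1/r_0)}\Lambda+O(1).\tag{4.1}$$

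Growth continues beyond $r_*$. Let $h=(e^{\Lambda/2}-1)r_*$. For $R\ge r_*$ we have $(R+h)B=(R-r_*)B+e^{\Lambda/2}r_*B$. Applying (b) to the second summand yields
$$(R+h)B\prec RB\qquad(R\ge r_*).\tag{4.2}$$
Hence every point of $jhB$ is the value of a $j$-auction game with final payment in $r_*B$. Such a value lies within $O(1)$ of $j$ times the projection of $F$ on the makers' coordinates. By (3.2), its $i$-th entry is at least $j\underline u^i-C$. Letting $j\to\infty$ gives
$$\underline u^i<0\ \text{ for all }i,\qquad\text{and the projection of }F\text{ contains }hB.\tag{4.3}$$

Suppose that $F$ lies in a hyperplane. By (4.3), the loss is then a linear function of the payoffs on $F$, and hence on total outcomes. In that case we delete coordinate $0$ from the rest of the argument. We may thus assume that $F$ has nonempty interior. So does $Q$, because it coincides with $F$ near $0$.

To keep track of the loss, call a bounded $\hat w=(w^0,w)$ an *extended move* if
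$$q(\lambda[w])+\mathbb E^{\lambda[w]}[\hat w]=0.\tag{4.4}$$
Then $w$ is a move. We use $\prec$ for subsets of $\mathbb R^{1+m}$ in the same way as before.

**Lemma 4.3 (Half-spaces).** *For every unit vector $\nu\in\mathbb R^{1+m}$ and every $\eta>0$, some extended move satisfies $\nu\cdot\hat w\le\eta-\max_{q\in Q}\nu\cdot q$ everywhere.*

The proof is in Appendix D.

**Lemma 4.4 (Large promises).** *Suppose that $Q$ contains the closed Euclidean ball with center $q^\circ$ and radius $3r$. Let $D$ be the concentric ball of radius $r$. Then there is $j_0$ such that $(j+1)D\prec jD$ for all $j\ge j_0$.*

*Proof.* For each unit $\nu$, Lemma 4.3 gives an extended move with $\nu\cdot(\hat w+q^\circ)\le-2r$. By compactness of the sphere, a finite family suffices if $-2r$ is replaced by $-3r/2$. Let $L$ bound $|\hat w+q^\circ|$ on this family.

Take $\hat y\in(j+1)D$, put $\Delta=\hat y-(j+1)q^\circ$, and use the move for the direction of $\Delta$, or any move of the family if $\Delta=0$. Then
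$$|\hat y+\hat w-jq^\circ|^2\le|\Delta|^2-3r|\Delta|+L^2\le L^2+r^2(j^2-j-2)_+ .$$
The second inequality follows from convexity in $|\Delta|\in[0,(j+1)r]$. The right side is at most $j^2r^2$ for large $j$. ∎

### 4.3 Proof of Theorem 1

**Step 1: every total outcome is close to $n_\varepsilon Q$.** A rebate with cap $\varepsilon$ takes values in $r_0B$ with $r_0=C\varepsilon$. If $r_0>r_*$, put $n'=n$. Otherwise put $n'=(n-J)_+$, where $J$ comes from the iteration with the plus sign. In both cases $n'=n_\varepsilon+O(1)$.

By Lemma 4.2(a), $y_{n-j}\in r_jB$ for $j\le n-n'$. By Lemma 3.2 and (4.1), the last $n-n'$ auctions contribute $O(1)$ to the total outcome. Also $|y_{n'}|\le C(1+\varepsilon)$.

If $n'>0$, the first $n'$ auctions contribute $n'q$ for some $q\in F$, because conditionally on the past each is played according to a profile. Iterating (3.2) gives, for $i\ge1$,
$$n'q^i=y^i_0-\mathbb E[y^i_{n'}]\ge n'\underline u^i-C(1+\varepsilon).$$
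Since $0\in F$ and $\underline u^i<0$, we have $(1-t)q\in Q$ for $t=\min\{1,C'(1+\varepsilon)/n'\}$ and a suitable $C'$. The total outcome is therefore within $C(1+\varepsilon)$ of $n_\varepsilon Q$.

**Step 2: construction of rebates.** Fix $q^\circ$ in the interior of $Q$, with $D$ and $j_0$ as in Lemma 4.4. Constants in this step may depend on $q^\circ$. Choose $r_0=c\min(\varepsilon,1)\le r_*$ so that $r_0B\subset[-\varepsilon/2,\varepsilon/2]^m$.

By (4.2), a bounded number of moves brings any promise in the projection of $j_0D$ into $r_*B$. By Lemma 4.2(b) and (4.1), a further $\Lambda^{-1}\log_+(1/\varepsilon)+O(1)$ moves bring it into $r_0B$. Let $n_1$ be the total length of these two phases. By Lemma 3.2 and (4.1), they contribute $O(1)$ to the total outcome.

If $n<n_1$, then $n_\varepsilon=O(1)$ and we take $\xi=0$. Otherwise start from $\hat y_0=(j_0+n-n_1)q^\circ$. Use Lemma 4.4 in the first $n-n_1$ auctions to reach $j_0D$, and then run the two phases above. Pay
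$$\xi=\tfrac\varepsilon2(1,\dots,1)+y_n\in[0,\varepsilon]^m .$$
By (4.4), the first $n-n_1$ auctions contribute
$$\hat y_0-\mathbb E[\hat y_{n-n_1}]=(n-n_1)q^\circ+O(1).$$
In either case the total outcome is $n_\varepsilon q^\circ+O(1)$. Applying this to a finite $\eta$-net of $Q$ made of interior points proves (i).

**Step 3: proof of (ii).** Lemma 4.2(b) and (4.1) show that the attainable values $y_0$ contain a translate of $c\,\varepsilon e^{\Lambda n}B$. If the radius exceeds $r_*$ in fewer than $n$ steps, use the zero move in the remaining auctions. This gives the lower bound.

When $\varepsilon e^{\Lambda n}$ is below a small constant, the upper bound follows from Lemma 4.2(a) and (4.1). Otherwise it follows from Step 1 with $n_\varepsilon=0$. ∎

*Proof of Corollary 4.1.* Divide (i) by $n$, and note that the rebate costs at most $m\varepsilon_n=o(n)$. If $\rho(\lambda)<0$ for some profile, then (4.3) gives $tq(\lambda)\in Q$ for small $t>0$, so $\rho^*<0$. ∎

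**Remark 4.5 (Reservation utilities).** Suppose that maker $i$ must receive at least $R^i_0<\bar u^i$ per auction, and let $\theta=(1-\beta/\Lambda)_+$. The limiting cost is then the minimum of $q^0$ over $q\in(1-\theta)\bar q+\theta Q$ subject to $q^i\ge R_0^i$. This follows from Theorem 1, since mixing with $\bar q$ makes the constraints strict.

### 4.4 Arbitrary networks and order-blind rebates

Call a rebate *order-blind* if it is a symmetric function of $(\omega_1,\dots,\omega_n)$. Examples are volume tiers and sums of identical per-auction contracts. Let $R^s_n(\varepsilon)$ be the analogue of $R_n(\varepsilon)$ for this class, and define
$$S_n=\frac1{n!}\sum_\sigma G_{\sigma(n)}\cdots G_{\sigma(1)},\qquad\Lambda^s=\lim_{n\to\infty}\frac1n\log\bar{\mathbb E}|S_n|,$$
where the sum is over permutations. Symmetrizing first within two blocks shows that $\bar{\mathbb E}|S_n|$ is submultiplicative. So the limit exists, and $0\le\Lambda^s\le\Lambda$.

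**Theorem 2.** *Assume (R) only. For every $\beta\in[0,\infty)$,*
$$\lim_{n\to\infty}\frac1n\log R_n(e^{-\beta n})=-(\beta-\Lambda)_+,\qquad\lim_{n\to\infty}\frac1n\log R^s_n(e^{-\beta n})=-(\beta-\Lambda^s)_+ .$$
*When $\beta$ exceeds the exponent of a class, total outcomes differ from $n\bar q$ by an exponentially small amount, uniformly over that class.*

*Proof.* We treat order-blind rebates. For general rebates, omit the symmetrization and replace $\Lambda^s$ by $\Lambda$.

Let $\gamma_j=\bar{\mathbb E}|S_j|$ and fix $\eta>0$. Submultiplicativity gives $e^{\Lambda^sj}\le\gamma_j\le C_\eta e^{(\Lambda^s+\eta)j}$. By Lemma 3.2,
$$y_j=\bar{\mathbb E}[G_{j+1}^\top y_{j+1}\mid\omega_1,\dots,\omega_j]+d_j,\qquad\|d_j\|_\infty\le C\|y_{j+1}\|_\infty^2 .$$
All $y_j$ and $d_j$ are symmetric in their arguments. When this identity is iterated, each product of matrices may therefore be replaced by its symmetrization. With $b_j=\|y_{n-j}\|_\infty$, we get
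$$b_j\le\gamma_jb_0+C\sum_{l<j}\gamma_{j-1-l}\,b_l^2,\qquad|y_0-\bar{\mathbb E}[S_n^\top\xi]|\le C\sum_{l<n}\gamma_{n-1-l}\,b_l^2 .$$

Take a cap $\varepsilon\le e^{-(\Lambda^s+3\eta)n}$. For large $n$, induction gives $b_j\le2C_\eta b_0e^{(\Lambda^s+\eta)j}$. Indeed, under this bound the sum at rank $j$ is $O\big(ne^{-2\eta n}\,b_0e^{(\Lambda^s+\eta)j}\big)$. At rank $n$ the sum is thus $o(\varepsilon e^{\Lambda^sn})$.

On the other hand, one of the order-blind rebates $\xi=\varepsilon e_i\mathbf 1_{\{\pm(S_n)_{il}>0\}}$ has $|\bar{\mathbb E}[S_n^\top\xi]|\ge c\varepsilon\gamma_n$. For such caps and large $n$, it follows that
$$c\,\varepsilon e^{\Lambda^sn}\le R^s_n(\varepsilon)\le C'_\eta\,\varepsilon e^{(\Lambda^s+\eta)n}.$$

If $\beta>\Lambda^s$, take $\varepsilon=e^{-\beta n}$ and let $\eta\to0$. By Lemma 3.2, the total outcome is $O(\sum_jb_j)$, which is exponentially small. If $\beta\le\Lambda^s$, the smaller cap $e^{-(\Lambda^s+3\eta)n}$ gives $R^s_n(e^{-\beta n})\ge ce^{-3\eta n}$. Bounded payoffs give $R^s_n(e^{-\beta n})\le Cn$, so the limit is $0$. ∎

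## 5 Computing the exponents and financial insights

### 5.1 Two weakly coupled makers

For $m=2$, let
$$\alpha=\max_k\|A^k\|_\infty,\qquad v_i=\bar{\mathbb E}\sum_{k\in K_i}\int_0^T|A^k_t|^2\,\bar\lambda^k_t\,dt .$$
Let $\kappa$ be the largest eigenvalue of the $2\pi$-periodic problem
$$\tfrac12(\cos^4\theta+\sin^4\theta)(\psi+\psi'')=\kappa\psi.\tag{5.1}$$
Testing its Rayleigh quotient with $\psi=1$ gives $\kappa\ge1/(2\sqrt2)$.

**Proposition 5.1.** *Assume (R), $m=2$, $\alpha\le1$, and $v_1=v_2=v$, as holds for symmetric makers. Then*
$$\Lambda=\kappa v+O(\alpha^3),\qquad\Lambda^s=v/4+O(\alpha^3),$$
*with constants depending only on $T$, $\lambda_+$ and $|K|$.*

The proof is in Appendix E. In the toy example, Remark 3.4 gives $\alpha\le Cs$ and $v\ge cs^2$. Hence $0<\Lambda^s<\Lambda$ for small $s$. For $\beta$ between the two exponents, volume tiers achieve nothing in the limit. A rebate with the same cap that uses the chronology captures the share $1-\beta/\Lambda$ of the gain.

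### 5.2 The onset of collusion

**Proposition 5.2.** *Assume (R) and (C). Repeat the auction forever, without rebate and with discount factor $\delta\in(0,1)$. Call a Nash equilibrium $r$-local if all its continuation values lie in $\bar u/(1-\delta)+rB$. For all sufficiently small $r>0$:*

*(a) if $\delta<e^{-\Lambda}$, repeating $\bar\lambda$ is the only $r$-local equilibrium;*

*(b) if $\delta>e^{-\Lambda}$, every point of $\bar u/(1-\delta)+rB$ is the value of an $r$-local equilibrium.*

*Proof.* Apply (A.1) below to deviations within one auction. It shows that equilibrium continuation values satisfy $y_j=\Phi(\delta y_{j+1})$, and that $\lambda[\delta y_{j+1}]$ is played. Conversely, a bounded solution of this recursion defines an equilibrium, by the one-stage deviation principle.

In case (a), let $r'\le r$ be the smallest radius with $y_j\in r'B$ a.s. for all $j$. Lemma 4.2(a) gives $r'\le\delta e^\Lambda r'(1+2C_0r')$, so $r'=0$.

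In case (b), Lemma 4.2(b) gives $rB\prec\delta rB$. From any $y_0\in rB$, the rule $y_{j+1}=(y_j+w)/\delta$ solves the recursion and stays in $rB$. ∎

### 5.3 Interpretation and policy implications

**Competition supplies the incentives.** Suppose there is a single maker. Identity (A.1) on $[0,nT]$ gives $\mathbb E\int|\lambda-\bar\lambda|^2dt\le C\varepsilon$, so the total loss changes by $O(\sqrt{n\varepsilon})$. With coupled makers and $\rho^*<\bar\rho$, the cap needed for a share $\theta\in(0,1)$ of the gain is $e^{-(1-\theta)\Lambda n+o(n)}$. The makers are paid almost entirely through one another's future behavior.

**Unique equilibria can be fragile.** The set $Q$ also contains collusive outcomes, which equally small payments implement. Theorem 1(ii) says that the condition number of the makers' game is of order $e^{\Lambda n}$. A small terminal residual therefore does not certify a numerical solution of their BSDE over many auctions.

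**Limits.** For the same reason, the rebates constructed here require exact optimization and very precise knowledge of the model. The constants $C_\eta$ are not explicit. We have not determined the attainable outcomes for order-blind rebates, or when (C) fails. In those cases only the threshold exponents are proved.

## A Proof of Lemma 3.1

We use the following standard result [BBP]. In a Brownian–Poisson filtration, a BSDE system with square-integrable data and a uniformly Lipschitz generator has a unique square-integrable solution.

We also use that $Z^{ik}$ is the jump of $Y^i$ when $N^k$ jumps. By compensation, $|Y^i|\le H$ implies $|Z^{ik}|\le2H$ almost everywhere.

**(a)** Let $H=\|g+w\|_\infty+T\sum_k\|c_k\|_\infty$. Write (3.1) with the compensated processes $N^k_t-t$, so that its generator is $f(z)-\sum_kz^k$. Truncate each entry of $z$ at $\pm2H$ in this generator. The result is Lipschitz, so the truncated system has a unique solution.

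The truncation of $Z^{ik}$ equals $\vartheta^{ik}Z^{ik}$, with $\vartheta^{ik}$ predictable and $[0,1]$-valued. Thus $Y^i$ is the conditional expectation of $g^i+w^i$ minus the remaining costs, under the measure with positive bounded intensities $1+\vartheta^{ik}(\hat\lambda^k-1)$. Hence $|Y^i|\le H$ and the truncation is inactive. Any bounded solution of (3.1) obeys the same bound, which proves uniqueness.

For an arbitrary profile $\lambda$, the continuation value of maker $i$ solves a linear BSDE with bounded jump integrands $Z^{ik}$. Replacing $\lambda$ by any profile $\lambda'$ changes this maker's expected payoff by
$$\mathbb E^{\lambda'}\int_0^T\Big[\sum_kZ^{ik}_t(\lambda'^k_t-\lambda^k_t)-\sum_{k\in K_i}\big(c_k(\lambda'^k_t)-c_k(\lambda^k_t)\big)\Big]dt.\tag{A.1}$$
All the measures are equivalent, and the costs are strictly convex. So maker $i$ has no profitable deviation if and only if $\lambda^k=a_k(Z^{ik})$ almost everywhere for all $k\in K_i$. Nash equilibria therefore correspond exactly to bounded solutions of (3.1).

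**(b)** The terms of $f^i$ with $k\in K_i$ equal $\max_{l\in I}(z^{ik}l-c_k(l))$, which is Lipschitz. For the other terms, write
$$z^{ik}\hat\lambda^k(z)-z'^{ik}\hat\lambda^k(z')=(z^{ik}-z'^{ik})\hat\lambda^k(z)+z'^{ik}\big(\hat\lambda^k(z)-\hat\lambda^k(z')\big).$$
Since $\hat\lambda$ is bounded and Lipschitz, $|f(z)-f(z')|\le C_R|z-z'|$ for all $z$ and all $|z'|\le R$. Itô's formula for $e^{Lt}|Y_t-Y'_t|^2$, with $L$ large, and Young's inequality give the estimate.

**(c)** Apply (A.1) with $w=0$, and its analogue for $\ell$. Conclude by Cauchy–Schwarz, since the densities of the $\mathbb P^{\lambda'}$ are uniformly bounded in $L^2(\mathbb P^0)$. ∎

## B Proof of Lemma 3.2

Let $\Delta Y=Y-\bar Y$ and $\Delta Z=Z-\bar Z$. Lemma 3.1(b) gives $|\Delta Y|\le C\|w\|_\infty$, and hence $|\Delta Z|\le C\|w\|_\infty$. The second estimate follows from Lemma 3.1(c).

By (R), each $a_k$ is $C^2$ on a fixed neighborhood of the range of $\bar Z^{ik}$, with derivative $1/c_k''(\bar\lambda^k)$ at $\bar Z^{ik}$. It is also globally Lipschitz. Using the envelope theorem for each maker's own terms, we obtain
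$$f(Z)-f(\bar Z)=\sum_k\bar\lambda^k\big(\mathrm{Id}+(A^k)^\top\big)\Delta Z^k+\mathcal R,\qquad|\mathcal R|\le C\|w\|_\infty^2 .$$
Under $\bar{\mathbb P}$, the drift of $\Delta Y$ is thus $-\sum_k\bar\lambda^k(A^k)^\top\Delta Z^k-\mathcal R$. The covariation of $\Gamma^\top$ and $\Delta Y$ has compensator $\sum_k\bar\lambda^k\,\Gamma^\top(A^k)^\top\Delta Z^k\,dt$.

It follows that $\Gamma_t^\top\Delta Y_t+\int_0^t\Gamma_s^\top\mathcal R_s\,ds$ is a local martingale. It is dominated by an integrable variable, so
$$\Phi(w)=\Delta Y_0=\bar{\mathbb E}[G^\top w]+\bar{\mathbb E}\int_0^T\Gamma_t^\top\mathcal R_t\,dt .$$
This proves the first estimate. ∎

## C Proof of Lemma 3.3

**Step 1: irreducible matrices with mean identity.** Let $M$ be an integrable random $d\times d$ matrix with mean $\mathrm{Id}$. Suppose that no proper nonzero subspace is a.s. invariant. We claim that there are a norm $p$ and a number $\mu\ge1$ with $\mathbb E\,p(M\nu)=\mu\,p(\nu)$ for all $\nu$, and that $\mu>1$ if $d\ge2$.

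The seminorms with average $1$ on the unit sphere form a convex set. It is compact by Arzelà–Ascoli, since the maximum of a seminorm on the sphere is bounded by a constant times its average. The map $p\mapsto\mathbb E\,p(M\,\cdot)$ is continuous, and its value dominates $p$ by Jensen's inequality. After normalization, Schauder's theorem gives a fixed point $p$, with some factor $\mu\ge1$. The kernel of $p$ is a.s. invariant, so $p$ is a norm. By equivalence of norms, $\log\mu$ is the first-moment exponent of $M$.

Suppose that $\mu=1$. Let $\nu$ be a point of maximal Euclidean norm in $\{p\le1\}$. The linear form $\varphi(y)=\nu\cdot y/|\nu|^2$ satisfies $\varphi\le p$, with equality only on $\mathbb R_+\nu$. Since $\mathbb E[p(M\nu)-\varphi(M\nu)]=0$, the line through $\nu$ is a.s. invariant. Hence $d=1$.

**Step 2: invariant subspaces.** Suppose that a subspace $E$ satisfies $GE\subset E$ a.s. Since $\Gamma_t=\bar{\mathbb E}_t[G]$ is invertible, $\Gamma_tE=\Gamma_{t-}E=E$. At each jump of $N^k$, the matrix $\mathrm{Id}+A^k_t=\Gamma_t\Gamma_{t-}^{-1}$ preserves $E$. By compensation, $A^kE\subset E$ almost everywhere.

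**Step 3: cycles.** Suppose that $\Lambda=0$, and take a maximal chain of a.s. invariant subspaces. Each diagonal block of $G$ is irreducible, has mean identity, and has exponent $0$. By Step 1 each block has size one. By Step 2 the $A^k$ are triangular in a common basis, and strictly triangular because they are nilpotent. Every product of matrices from their essential ranges then has trace zero.

A cycle $i_1\to\dots\to i_r\to i_{r+1}=i_1$ would supply such matrices $e_{i_l}x_l^\top$ with $x_l^{i_{l+1}}\ne0$. Their product has trace $\prod_lx_l^{i_{l+1}}\ne0$. So there is no cycle.

Conversely, if the graph is acyclic, an ordering of the makers makes all $A^k$ strictly triangular. Then $G$ is triangular with unit diagonal. Hence $\bar{\mathbb E}|G_n\cdots G_1|=O(n^{m-1})$ and $\Lambda=0$.

**Step 4: the ball $B$.** Assume (C), and let $E\ne\{0\}$ be a.s. invariant. Take $y\in E\setminus\{0\}$. Some $x^k\cdot y$ is not almost everywhere zero, so Step 2 shows that $E$ contains a coordinate vector. For the same reason, $e_j\in E$ and $i\to j$ imply $e_i\in E$. Strong connectivity gives $E=\mathbb R^m$.

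Step 1 now provides a norm $p$ with $\bar{\mathbb E}\,p(G\nu)=e^\Lambda p(\nu)$. Let $B$ be the unit ball of the dual norm, whose support function is $p$. The left side of (3.4) is convex, and compact by weak-star compactness. Its support function is $\bar{\mathbb E}\,p(G\nu)=e^\Lambda p(\nu)$, which proves (3.4). ∎

## D Proof of Lemma 4.3

Write $\nu=(\nu^0,\nu')$. It suffices to find a bounded $\hat w=(w^0,w)$ such that
$$\nu\cdot\hat w=0,\qquad\nu\cdot q(\lambda[w])\ge\max_{q\in Q}\nu\cdot q-\eta .$$
Indeed, subtracting the constant $q(\lambda[w])+\mathbb E^{\lambda[w]}[\hat w]$ gives an extended move whose product with $\nu$ is $-\nu\cdot q(\lambda[w])$.

We use the following construction. Given a profile $\lambda$, choose $Y_0$, a square-integrable $U$, and a bounded predictable $Z$ with
$$a_k(Z^{ik})=\lambda^k\qquad(k\in K_i,\ i\ge1).\tag{D.1}$$
For example, $Z^{ik}=c_k'(\lambda^k)$ satisfies (D.1). Run (3.1) forward, and set $w'=Y_T-g\in L^2$ and $w_R=w'\mathbf 1_{\{|w'|\le R\}}$. By Lemma 3.1(b,c), $q(\lambda[w_R])\to q(\lambda)$ as $R\to\infty$. If $\nu'\cdot w'=0$, then $\nu'\cdot w_R=0$ as well.

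**Case 1: $\nu^0\ne0$.** Choose $\lambda$ that nearly maximizes $\nu\cdot q(\lambda)$. Take $w=w_R$ with $R$ large, and $w^0=-\nu'\cdot w/\nu^0$.

**Case 2: $\nu^0=0$ and $\nu'$ has at least two nonzero entries.** Choose $\lambda$ as in Case 1. Let $V$ be the $\nu'$-weighted sum of the makers' continuation values under $\lambda$ without payment. Its jump integrands $\zeta^k$ are bounded.

The vectors $\nu'$ and $e_i$ are linearly independent for every $i$. We can therefore choose a bounded $Z$ satisfying both (D.1) and $\nu'\cdot Z^k=\zeta^k$ for all $k$. Choose $Y_0$ and $U$ so that $\nu'\cdot Y$ has the same initial value and Brownian integrand as $V$. The two processes then coincide. Hence $\nu'\cdot w'=V_T-\nu'\cdot g=0$, and we take $\hat w=(0,w_R)$.

**Case 3: $\nu^0=0$ and $\nu'=\pm e_i$.** Choose $\lambda^{-i}$ that nearly maximizes $\pm\sup_{\lambda^i}u^i$. Apply Lemma 3.1 to maker $i$ alone, with no payment and with the rivals' intensities treated as given. This yields a best response and row $i$ of $(Y,Z,U)$, with $w'^i=0$.

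Complete the other rows subject to (D.1), and take $\hat w=(0,w_R)$. For the plus sign, $u^i(\lambda[w_R])$ approaches $\max_Fq^i\ge\max_Qq^i$. For the minus sign, it approaches $\underline u^i\le\min_Qq^i$. ∎

## E Proof of Proposition 5.1

All quantities in the statement are bounded for $\alpha\le1$, so we may assume that $\alpha$ is small. One iteration of the equation for $\Gamma$, together with the Burkholder inequalities, gives
$$G=\mathrm{Id}+\begin{pmatrix}0&\zeta_1\\\zeta_2&0\end{pmatrix}+\varrho,\qquad\|\zeta_i\|_{L^4}=O(\alpha),\quad\|\varrho\|_{L^4}=O(\alpha^2).$$
Here $\zeta_1,\zeta_2,\varrho$ are centered, $\bar{\mathbb E}\zeta_i^2=v$, and $\bar{\mathbb E}\zeta_1\zeta_2=0$.

**The exponent $\Lambda$.** Let $\psi>0$ be the principal eigenfunction of (5.1), and set $p(r\cos\theta,r\sin\theta)=r\psi(\theta)$. At $\nu=(\cos\theta,\sin\theta)$, the Hessian of $p$ is $(\psi+\psi'')\tau\tau^\top$, where $\tau=(-\sin\theta,\cos\theta)$. The remainder in the second-order expansion of $p(\nu+y)$ is at most $C|y|^3$ for all $y$. Also
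$$\bar{\mathbb E}\big(\tau\cdot(G-\mathrm{Id})\nu\big)^2=v(\sin^4\theta+\cos^4\theta)+O(\alpha^3).$$
Hence $\bar{\mathbb E}\,p(G\nu)=(1+\kappa v+O(\alpha^3))\,p(\nu)$ uniformly in $\nu$. Since $p$ is comparable to $|\cdot|$, iteration gives the formula for $\Lambda$.

**Lower bound for $\Lambda^s$.** For a complex random variable $\chi$, put $M_\chi=\bar{\mathbb E}[\chi G]$. Independence gives $\bar{\mathbb E}[S_n\prod_j\chi(\omega_j)]=M_\chi^n$. If $|\chi|=1$, then $e^{\Lambda^s}$ is at least the spectral radius of $M_\chi$.

For $\chi=e^{\mathrm i(\zeta_1-\zeta_2)/2}$,
$$M_\chi=\Big(1-\frac v4\Big)\mathrm{Id}+\frac v2\begin{pmatrix}0&\mathrm i\\-\mathrm i&0\end{pmatrix}+O(\alpha^3).$$
The main term is Hermitian with top eigenvalue $1+v/4$. Therefore $\Lambda^s\ge v/4-O(\alpha^3)$.

**Upper bound for $\Lambda^s$.** Let $\mathcal H\subset L^2(\bar{\mathbb P})$ be the complex span of the entries of $G$, of dimension $d\le4$. The entries of $S_n$ are the orthogonal projections of those of $G_n\cdots G_1$ onto the symmetric tensors in $\mathcal H^{\otimes n}$. This projection equals $\binom{n+d-1}{n}$ times the average, over unit vectors $\chi\in\mathcal H$, of the projections onto $\chi^{\otimes n}$ [Ha]. Thus
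$$\bar{\mathbb E}|S_n|^2\le Cn^3\sup_{\|\chi\|_2=1}|M_\chi^n|^2 .$$

Write $\chi=\chi_0+\chi'$ with $\chi_0=\bar{\mathbb E}\chi$ and $t=\|\chi'\|_2$, so that $|\chi_0|^2+t^2=1$. The diagonal entries of $M_\chi-\chi_0\mathrm{Id}$ are $O(t\alpha^2)$. By Bessel's inequality, its off-diagonal entries satisfy
$$(|b_1|^2+|b_2|^2)^{1/2}\le t(\sqrt v+C\alpha^2).$$
The spectral radius of $M_\chi$ is consequently at most
$$|\chi_0|+\sqrt{|b_1b_2|}+Ct\alpha^2\le|\chi_0|+t\big(\sqrt{v/2}+C\alpha^2\big)\le\big(1+v/2+C\alpha^3\big)^{1/2}.$$
Schur triangularization gives $|M_\chi^n|\le Cn(1+v/2+C\alpha^3)^{n/2}$, uniformly in $\chi$. Hence $\Lambda^s\le v/4+O(\alpha^3)$. ∎
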